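\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Linear Identifiability at Every Width\\ for Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identifiability results for self-supervised learning (SSL) typically give the encoder enough dimensions to store everything that two views share. It has been unclear what a narrower nonlinear encoder learns when augmentations perturb different latent variables by different amounts. Spectral objectives are known to fail here: they discard some latents in favor of polynomials of others. We settle the question for Gaussian latents and likelihood-based losses. For every embedding dimension $k$ and every degree of anisotropy, the minimizers of the population InfoNCE loss with a learned offset, among all square-integrable encoders, are explicit linear functions of the $k$ most stable latents. This persists under arbitrary nuisance variables that are less correlated across views than these latents. We prove the same for the non-contrastive alignment--entropy loss, and show that the conclusion fails for alignment under a Gaussianity constraint and for InfoNCE without weight sharing.
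\end{abstract}

\begin{IEEEkeywords}
Self-supervised learning, Identifiability, Entropic optimal transport
\end{IEEEkeywords}

\section{Introduction}

In SSL, an encoder $f$ is trained on pairs $x,x^+$ that show the same scene. Think of two nearby frames of a video. The position of an object barely changes, its pose changes somewhat more, and many details of the background change a lot. If $f$ has only $k$ output coordinates, it cannot keep all of these variables. One hopes that it keeps the $k$ most stable ones, in a form that a linear probe can read. We first recall when this is known to happen.

\textbf{Linear encoders.} Fleissner, Esser and Ghoshdastidar \cite{feg} study a model in which a single view is isotropic, and the signal subspace $W$ shows only in the covariance $\gamma I-WW^\top$ of the augmentation noise. They observe that the alignment loss is then a negative log-likelihood, and that the maximum likelihood estimate (MLE) selects the $k$ directions in which the views differ least.

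\textbf{Nonlinear encoders of full width.} Now suppose the data are an unknown nonlinear function of the latents. If $k$ is large enough to model the law of $x^+$ given $x$ exactly, likelihood-based losses recover the latents linearly \cite{zimmermann,rusak,mikulasch}. The proofs equate the learned conditional law with the true one. They do not apply once $k$ is too small for that.

\textbf{Spectral objectives.} Alignment under a whitening constraint can be solved for every $k$. It returns the leading eigenfunctions of the augmentation operator \cite{sprekeler}, as does the spectral contrastive loss \cite{haochen}. Klindt, LeCun and Balestriero \cite{klindt} use this to prove linear identifiability for Gaussian latents that all have the same correlation across views, when $k$ is the latent dimension. They leave other widths to experiments, and they point out the obstacle posed by unequal correlations $\rho_1>\rho_2$: if $\rho_1^2>\rho_2$, then $z_1^2-1$ is more stable than $z_2$, and takes its place. This leaves the following problem.
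\begin{quote}
\emph{What does contrastive learning recover when the embedding is too narrow and the augmentations are anisotropic? Can a nonlinear encoder gain from polynomials of the stable latents, or from packing several latents into one coordinate?}
\end{quote}

We show that, for Gaussian latents, it cannot. The selection rule that \cite{feg} derives from maximum likelihood for linear encoders remains exactly optimal among all nonlinear encoders, provided the loss is still a likelihood. Theorem~\ref{thm:main} determines the optimal value and all minimizers of InfoNCE with a learned offset, and Theorem~\ref{thm:nc} does so for its non-contrastive counterpart.

\section{A probabilistic model for anisotropic augmentations}

We use a stationary version of the model in \cite{feg}, and add nuisance variables and a nonlinear observation map. Let $R=\diag(\rho_1,\dots,\rho_d)$ with $1>\rho_1\ge\dots\ge\rho_d\ge0$, and let
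\begin{align}\label{eq:model}
\begin{split}
&z\sim\calN(0,I_d),\\
&z^+\mid z\sim\calN(Rz,\,I_d-R^2),\\
&x=g(z,s),\qquad x^+=g(z^+,s^+).
\end{split}
\end{align}
Here $g$ is any injective measurable map between standard Borel spaces. The nuisance pair $(s,s^+)$ is independent of $(z,z^+)$, and its two members are conditionally i.i.d.\ given some clean sample. Its law is otherwise arbitrary. Let $\tau$ be its maximal correlation, that is, the norm of the positive semidefinite operator $P_su(s)=\E[u(s^+)\mid s]$ on centered functions. We put $\rho_i=0$ for $i>d$ and assume
\begin{align}\label{eq:assumption}
\tau<\rho_k\quad\text{or}\quad\tau=0 .
\end{align}
Two cases are worth keeping in mind.
\begin{enumerate}
\item If $R=tI_d$, no direction is preferred. For $k=d$ and no nuisance, this is the setting of \cite{klindt}.
\item If $R=tI_d+(r-t)WW^\top$ with $W^\top W=I_k$ and $r>t$, then $\Cov(z-z^+)$ is proportional to $\gamma I_d-WW^\top$ with $\gamma>1$. This is the orthogonal noise model of \cite{feg}.
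\end{enumerate}

Encoders $f$ take values in $\bbR^k$ and have finite second moments. The \emph{contrastive loss} is
\begin{align}\label{eq:LC}
\calL_C(f)=\inf_b\ \E\Big[-f(x)^\top f(x^+)+b(x^+)+\log\E_{x^-}e^{f(x)^\top f(x^-)-b(x^-)}\Big],
\end{align}
where $x^-$ is an independent sample and $b$ ranges over integrable scalar functions. This is InfoNCE \cite{oord} with infinitely many negatives. The offset $b$ accounts for a non-uniform marginal, as in \cite{matthes}, and makes inner-product and squared-distance similarities equivalent. Up to a constant, \eqref{eq:LC} is the negative log-likelihood of the model $q(x^+\mid x)\propto p(x^+)e^{f(x)^\top f(x^+)-b(x^+)}$.

The \emph{non-contrastive loss} is
\begin{align}\label{eq:LN}
\calL_N(f)=\tfrac12\E|f(x)-f(x^+)|^2-\Ent(f(x)),
\end{align}
where $\Ent$ is differential entropy, equal to $-\infty$ if there is no density \cite{kugelgen,mikulasch}. For a diffeomorphism $f$, it is the negative log-likelihood of $f(x^+)\mid x\sim\calN(f(x),I)$, again up to a constant.

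Write $\xi=(z,s)$, let $\nu$ be its law, and put $h=f\circ g$. Then $h$ ranges over all of $L^2(\nu;\bbR^k)$, whose inner product and norm we denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Define $Ph(\xi)=\E[h(\xi^+)\mid\xi]$ and the alignment
\begin{align*}
\calA(h)=\tfrac12\E|h(\xi)-h(\xi^+)|^2=\|h\|^2-\langle h,Ph\rangle .
\end{align*}
Expanding $h=\sum_\alpha H_\alpha(z)h_\alpha(s)$ in orthonormal Hermite polynomials gives $\langle h,Ph\rangle=\sum_\alpha\rho^\alpha\langle h_\alpha,P_sh_\alpha\rangle$. Two facts follow.
\begin{itemize}
\item[(H1)] The map $\rho_i\mapsto\langle h,Ph\rangle$ is smooth and convex on $[0,1)$. We write $D_i(h)$ for its derivative.
\item[(H2)] If $\tau$ and all $\rho_i$ are at most $t<1$, and $h$ is centered, then $\calA(h)\ge(1-t)\|h\|^2$. If $\tau<t$, equality holds only when $h$ is linear in those $z_i$ with $\rho_i=t$.
\end{itemize}
Finally, for $|r|<1$ let
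\begin{align*}
J(r)=-\tfrac12\log(1-r^2),\qquad v(r)=J'(r)=\frac{r}{1-r^2}.
\end{align*}
The density of $\calN(ry,1-r^2)$ with respect to $\calN(0,1)$ is the Mehler kernel
\begin{align}\label{eq:mehler}
m_r(y,y')=\sum_{n\ge0}r^nH_n(y)H_n(y')=\exp\Big(J(r)+v(r)yy'-\tfrac12rv(r)(y^2+y'^2)\Big).
\end{align}

\section{Maximum Likelihood Estimates}

We begin by eliminating the offset from the likelihood. Define
\begin{align}\label{eq:U}
\calU(h)=\min_\pi\Big\{\tfrac12\E_\pi|h(\xi)-h(\xi')|^2+\KL(\pi\,\|\,\nu\otimes\nu)\Big\},
\end{align}
where $\pi$ ranges over couplings of $\nu$ with itself. We rely on the following standard fact \cite{csiszar,nutz}. For a law $\mu$ on $\bbR^k$ with finite second moment, the functional $\frac12\E_\pi|u-u'|^2+\KL(\pi\|\mu\otimes\mu)$ has a unique minimizer among couplings of $\mu$ with itself. Its density with respect to $\mu\otimes\mu$ is $\exp(\varphi_1(u)+\varphi_2(u')-\frac12|u-u'|^2)$, with $\varphi_1,\varphi_2\in L^1(\mu)$.

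By uniqueness this density is symmetric, so we may take $\varphi_1=\varphi_2$. Composing with $h$, we obtain a coupling of $\nu$ with itself whose density $Q$ satisfies
\begin{align}\label{eq:Q}
\log Q(\xi,\xi')=\varphi(\xi)+\varphi(\xi')-\tfrac12|h(\xi)-h(\xi')|^2=h(\xi)^\top h(\xi')-a(\xi)-a(\xi'),
\end{align}
where $\varphi$ and $a=\frac12|h|^2-\varphi$ are integrable. We also write $Q$ for the coupling and for its Markov operator, a self-adjoint contraction on $L^2(\nu)$. The objective in \eqref{eq:U} equals $2\E\varphi+\KL(\pi\|Q)$. Hence $Q$ is its unique minimizer, and $\calU(h)=2\E\varphi$ depends only on the law of $h$.

\begin{lemma}\label{lem:likelihood}
Let $F(h)=\calU(h)-\calA(h)$. Then $\calL_C(f)=-F(h)$. The operator $Q$ is positive semidefinite, $F$ is continuous on $L^2$, and every maximizer of $F$ satisfies $Ph=Qh$.
\end{lemma}

\begin{proof}
View $b$ as a function of $\xi$. By \eqref{eq:Q} and Jensen's inequality,
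\begin{align*}
\log\E_{\xi'}e^{h(\xi)^\top h(\xi')-b(\xi')}=a(\xi)+\log Q(e^{a-b})(\xi)\ge a(\xi)+Q(a-b)(\xi),
\end{align*}
with equality for $b=a$. Thus $\calL_C=2\E a-\langle h,Ph\rangle=\calA-\calU$.

For $\kappa(w)=(2/\pi)^{k/4}e^{-|w|^2}$ we have $e^{-|u-u'|^2/2}=\int\kappa(u-w)\kappa(u'-w)\,dw$. So for scalar $\psi\in L^2(\nu)$,
\begin{align}\label{eq:psd}
\langle\psi,Q\psi\rangle=\int_{\bbR^k}\Big(\E\big[\psi(\xi)e^{\varphi(\xi)}\kappa(h(\xi)-w)\big]\Big)^2dw\ge0 .
\end{align}
Fubini's theorem applies because $\langle|\psi|,Q|\psi|\rangle<\infty$.

Next, $F(h)=\langle h,Ph\rangle-G(h)$ with
\begin{align}\label{eq:G}
G(h)=\max_\pi\big\{\E_\pi h(\xi)^\top h(\xi')-\KL(\pi\,\|\,\nu\otimes\nu)\big\}.
\end{align}
This gives $|G(h)-G(\tilde h)|\le\|h-\tilde h\|(\|h\|+\|\tilde h\|)$, and hence continuity. Let $Q_\epsilon$ be the optimal coupling for $h+\epsilon u$, where $u\in L^2$. Then
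\begin{align*}
2\epsilon\langle u,Qh\rangle\le G(h+\epsilon u)-G(h)=-\KL(Q_\epsilon\|Q)+2\epsilon\langle u,Q_\epsilon h\rangle+\epsilon^2\langle u,Q_\epsilon u\rangle .
\end{align*}
Therefore $\KL(Q_\epsilon\|Q)=O(|\epsilon|)$, and $Q_\epsilon\to Q$ in total variation. Since all these operators are contractions, approximating $u$ and $h$ by bounded functions gives $\langle u,Q_\epsilon h\rangle\to\langle u,Qh\rangle$. So $G$ has directional derivative $2\langle u,Qh\rangle$, and $F$ has directional derivative $2\langle u,Ph-Qh\rangle$.
\end{proof}

Adding a constant to $h$ does not change $F$. The next result solves the isotropic case.

\begin{proposition}\label{prop:iso}
For all $t\in[0,1)$ and all $h\in L^2(\nu;\bbR^k)$,
\begin{align}\label{eq:selfcoupling}
\calU(h)\le(1-t)\|h\|^2+kJ(t).
\end{align}
If $\tau$ and all $\rho_i$ are at most $t$, then $F(h)\le kJ(t)$. Suppose a centered $h$ attains this bound. If $t=0$, then $h=0$. If $t>\tau$, then $h=\sqrt{v(t)}\,W^\top z$ with $W^\top W=I_k$ and $RW=tW$.
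\end{proposition}

Inequality \eqref{eq:selfcoupling} is a form of the self-coupling inequality of Zou, Chen, \"Ozg\"ur and Wang \cite{zou}. We include a short proof.

\begin{proof}
Let $\beta=(1-t)/(1+t)$ and $\chi(w)=(2\beta/\pi)^{k/4}e^{-\beta|w|^2}$. Then $\int\chi^2=1$ and $(\kappa*\chi)(u)=\exp(-\frac k2J(t)-\frac{1-t}{2}|u|^2)$. By Cauchy--Schwarz and \eqref{eq:psd} with $\psi=1$, we have $\E[e^{\varphi}(\kappa*\chi)(h)]\le1$. Jensen's inequality turns this into \eqref{eq:selfcoupling}. After centering $h$, (H2) gives $F(h)\le kJ(t)$.

Equality forces equality in both \eqref{eq:selfcoupling} and (H2). If $t=0$, the independent coupling is then optimal in \eqref{eq:U}, so $Q=1$. Centering \eqref{eq:Q} in both arguments gives $h(\xi)^\top h(\xi')=0$ for independent $\xi,\xi'$. The mean square of this quantity is $\|\E hh^\top\|_F^2$, so $h=0$.

If $t>\tau$, then $h=Mz$ with $RM^\top=tM^\top$. Let $w_1,\dots,w_k$ be the eigenvalues of $MM^\top$. Coupling the principal components of $h$ independently, with correlations $c_l\in(-1,1)$, shows that
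\begin{align*}
F(h)\le\sum_{l=1}^k\big[J(c_l)-(c_l-t)w_l\big].
\end{align*}
Each summand equals $J(t)$ at $c_l=t$, and can be made smaller unless $w_l=J'(t)$. Hence $MM^\top=v(t)I_k$.
\end{proof}

For anisotropic $R$, the bound (H2) is too crude, because polynomials of one latent can be better aligned than another latent. Instead we bound how fast the optimal likelihood can grow with a single correlation. This is the main step.

\begin{lemma}\label{lem:key}
Let $\rho\in[0,1)^d$ be arbitrary, and let $h$ maximize $F$. Then $D_i(h)\le v(\rho_i)$ for all $i$. If equality holds and $\rho_i>0$, then under $Q$ the law of $z_i$, given all other coordinates of $(\xi,\xi')$, is $\calN(\rho_iz_i',1-\rho_i^2)$.
\end{lemma}

\begin{proof}
Write $y=z_i$, $y'=z_i'$, $r=\rho_i$ and $D=D_i(h)$. Let $c=\E_Q[yy']$ be the correlation that the fitted model assigns to this latent. We have $c\ge0$ by \eqref{eq:psd}, and $c<1$ because $Q$ has a density. We prove
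\begin{align}\label{eq:two}
(1-r)D\le\frac{c}{1+c}\qquad\text{and}\qquad\frac{c^2}{1-c^2}\le rD .
\end{align}

\emph{First inequality.} Let $\sigma\in(0,1)$ and let $T\sim\calN(0,1)$ be independent of everything else. Define a competitor $h_T$ by replacing the argument $y$ of $h$ by $\sqrt\sigma\,T+\sqrt{1-\sigma}\,y$. Making this replacement in both views gives a standard Gaussian pair with correlation $r+\sigma(1-r)$. So $h_T\in L^2$ almost surely, and by (H1),
\begin{align}\label{eq:gain}
\E_T\calA(h_T)\le\calA(h)-\sigma(1-r)D .
\end{align}
The law of $h_T$ is the law of $h$ under $\nu_T=w\nu$, where $w(\xi)=m_{\sqrt\sigma}(T,y)$. Put $\lambda=1/(1+c)$ and $\tilde w(\xi)=m_{\lambda\sqrt\sigma}(T,y)$. The measure $\tilde w(\xi)Q(\xi,\xi')\tilde w(\xi')\,d\nu\,d\nu$ has mass $\langle\tilde w,Q\tilde w\rangle$. Let $\tilde Q$ be its normalization. By \eqref{eq:Q}, every coupling $\pi$ of $\nu_T$ with itself satisfies
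\begin{align*}
\tfrac12\E_\pi|h(\xi)-h(\xi')|^2+\KL(\pi\|\nu_T\otimes\nu_T)
=2\E_{\nu_T}\varphi-2\KL(w\nu\|\tilde w\nu)-\log\langle\tilde w,Q\tilde w\rangle+\KL(\pi\|\tilde Q).
\end{align*}
Dropping the last term gives a lower bound on $\calU(h_T)$. We average the other three terms over $T$. The first has mean $\calU(h)$. The formula for the divergence between two Gaussians, and the series in \eqref{eq:mehler}, give
\begin{align*}
2\E_T\KL(w\nu\|\tilde w\nu)&=(1-\lambda)^2\sigma+O(\sigma^2),\\
\E_T\langle\tilde w,Q\tilde w\rangle&=\sum_{n\ge0}(\lambda^2\sigma)^n\langle H_n(y),QH_n(y)\rangle=1+\lambda^2c\,\sigma+O(\sigma^2).
\end{align*}
Since $(1-\lambda)^2+\lambda^2c=c/(1+c)$, Jensen's inequality yields
\begin{align}\label{eq:loss}
\E_T\calU(h_T)\ge\calU(h)-\frac{c\,\sigma}{1+c}-O(\sigma^2).
\end{align}
Now $F(h_T)\le F(h)$ by maximality. Combining \eqref{eq:gain} and \eqref{eq:loss} and letting $\sigma\to0$ proves the first inequality.

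\emph{Second inequality.} Let $\xi,\xi'\sim\nu$ and $N\sim\calN(0,1)$ be independent. For small $\delta>0$, obtain $\tilde\xi$ from $\xi$ by replacing $y$ with $\tilde y=(1-\delta)y+\sqrt{2\delta-\delta^2}\,N$. The pair $(\xi,\tilde\xi)$ is exchangeable. Put $p=Q(\xi,\xi')$ and $\tilde p=Q(\tilde\xi,\xi')$. Integrating over $\xi'$ first and using \eqref{eq:Q},
\begin{align*}
\E\big[(p-\tilde p)\log(p/\tilde p)\big]=\E\big[(h(\xi)-h(\tilde\xi))^\top(Qh(\xi)-Qh(\tilde\xi))\big].
\end{align*}
By Lemma~\ref{lem:likelihood}, $Qh=Ph$. So the right side equals $2\langle h,Ph\rangle-2\langle h,\tilde Ph\rangle$, where $\tilde P$ is $P$ with $r$ replaced by $(1-\delta)r$. By (H1), this is at most $2\delta rD$.

For a lower bound, consider test functions
\begin{align*}
u=u_0+\epsilon u_1,\qquad u_0=\frac{c\,(y'-cy)}{1-c^2},\qquad u_1=\theta(y)\,\zeta .
\end{align*}
Here $\epsilon\in\bbR$, $\theta\in C_c^\infty(\bbR)$, and $\zeta$ is a bounded measurable function of the coordinates of $(\xi,\xi')$ other than $y$. Let $\Delta$ be the integral of $u$ in the variable $y$ from $\tilde y$ to $y$. It changes sign when $\xi$ and $\tilde\xi$ are exchanged. We have, pointwise,
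\begin{align*}
(p-\tilde p)\log\frac p{\tilde p}\ge\frac{2(p-\tilde p)^2}{p+\tilde p}\ge2(p-\tilde p)\Delta-\tfrac12(p+\tilde p)\Delta^2 .
\end{align*}
By exchangeability, $2\delta rD\ge4\E[p\Delta]-\E[p\Delta^2]$. Under the weight $p$, the pair $(\xi,\xi')$ has law $Q$ and is independent of $N$. Moreover, $u$ has all moments under $Q$, and $\partial_yu$ and $\partial_y^2u$ are bounded. The expansion $\Delta=u\,(y-\tilde y)-\frac12\partial_yu\,(y-\tilde y)^2+O(|y-\tilde y|^3)$ therefore gives
\begin{align*}
\E[p\Delta]=\delta\,\E_Q[yu-\partial_yu]+o(\delta),\qquad\E[p\Delta^2]=2\delta\,\E_Q[u^2]+o(\delta).
\end{align*}
Letting $\delta\to0$,
\begin{align}\label{eq:fisher}
rD\ge\E_Q\big[2yu-2\partial_yu-u^2\big].
\end{align}
For $u=u_0$, the right side is $c^2/(1-c^2)$. This completes the proof of \eqref{eq:two}.

\emph{Conclusion.} If $c>0$, eliminating $D$ from \eqref{eq:two} gives $c/(1-c)\le r/(1-r)$. So $c\le r$ in all cases, and the first inequality in \eqref{eq:two} gives $D\le r/(1-r^2)=v(r)$.

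If $D=v(r)$, then $c=r$, and \eqref{eq:fisher} is an equality at $\epsilon=0$. The derivative of its right side in $\epsilon$ must vanish there, which reads
\begin{align*}
\E_Q\Big[\Big(\frac{y-ry'}{1-r^2}\,\theta(y)-\theta'(y)\Big)\zeta\Big]=0
\end{align*}
for all $\theta$ and $\zeta$. This is Stein's characterization of the claimed conditional law.
\end{proof}

Integrating this bound from the isotropic case solves the problem in general.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} under \eqref{eq:assumption}, with any $k\ge1$. Then
\begin{align*}
\min_f\calL_C(f)=\frac12\sum_{i=1}^k\log(1-\rho_i^2).
\end{align*}
Let $\ell$ be the number of $i\le k$ with $\rho_i>0$. An encoder is a minimizer if and only if, almost surely,
\begin{align}\label{eq:solution}
f(x)=O\,\diag\Big(\frac{\rho_1}{1-\rho_1^2},\dots,\frac{\rho_\ell}{1-\rho_\ell^2}\Big)^{1/2}W^\top z+\mathrm{const},
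\end{align}
where $O\in\bbR^{k\times\ell}$ and $W\in\bbR^{d\times\ell}$ have orthonormal columns and $RW=W\diag(\rho_1,\dots,\rho_\ell)$.
\end{theorem}

\begin{proof}
Write $F_\rho$ for $F$, let $\Phi(\rho)=\sup_hF_\rho(h)$, and put $t=\rho_k$.

\emph{Upper bound on $\Phi$.} Assume first that $s$ takes finitely many values. We claim that the supremum is then attained at every point of $[0,1)^d$. Apply \eqref{eq:selfcoupling} with a parameter strictly larger than $\tau$ and all correlations. Together with (H2), this shows that a centered maximizing sequence $h_n$ is bounded, so we may assume that it converges weakly to some $h$. The operator $P$ is compact, so $\langle h_n,Ph_n\rangle\to\langle h,Ph\rangle$. Using the optimal coupling $Q$ of $h$ in \eqref{eq:G}, and its positive semidefiniteness,
\begin{align*}
G(h_n)-G(h)\ge\langle h_n,Qh_n\rangle-\langle h,Qh\rangle\ge2\langle h_n-h,Qh\rangle\to0 .
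\end{align*}
Hence $h$ is a maximizer.

Let $\rho'$ arise from $\rho$ by lowering $\rho_i$ to $\rho_i'$, and let $h$ be a maximizer at $\rho$. By (H1),
\begin{align}\label{eq:envelope}
\Phi(\rho)-\Phi(\rho')\le F_\rho(h)-F_{\rho'}(h)\le(\rho_i-\rho_i')D_i(h).
\end{align}
By Lemma~\ref{lem:key}, this is at most $(\rho_i-\rho_i')v(\rho_i)$. Summing over ever finer partitions of $[\rho_i',\rho_i]$ gives $\Phi(\rho)-\Phi(\rho')\le J(\rho_i)-J(\rho_i')$. We lower each correlation above $t$ to $t$, one at a time, and then apply Proposition~\ref{prop:iso}:
\begin{align}\label{eq:value}
\Phi(\rho)\le kJ(t)+\sum_{i=1}^k\big(J(\rho_i)-J(t)\big)=\sum_{i=1}^kJ(\rho_i).
\end{align}
For general $s$, choose increasing finite partitions that generate its $\sigma$-field, and let $s_n$ be the cell containing $s$. The pair $(s_n,s_n^+)$ is conditionally i.i.d., with maximal correlation at most $\tau$. So the bound \eqref{eq:value} applies to $\E[h\mid z,s_n]$. These functions converge to $h$ in $L^2$, and $F$ is continuous.

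\emph{Attainment.} Let $f$ be as in \eqref{eq:solution}, with constant zero, and put $y=W^\top z$. Choose $b=\frac12\sum_i\rho_iv(\rho_i)y_i^2$. By \eqref{eq:mehler}, the expectation in \eqref{eq:LC} equals $-\sum_i\E\log m_{\rho_i}(y_i,y_i^+)=-\sum_iJ(\rho_i)$. Thus \eqref{eq:value} is an equality.

\emph{Uniqueness.} Let $h$ be a centered maximizer, and let $j<k$ be the number of correlations above $t$. Fix $i\le j$. The formula for $\Phi$ remains valid when $\rho_i$ is lowered slightly, so \eqref{eq:envelope} gives $D_i(h)\ge v(\rho_i)$. We are therefore in the equality case of Lemma~\ref{lem:key}. It follows that $Q/m_{\rho_i}(z_i,z_i')$ does not depend on $z_i$, and by symmetry it does not depend on $z_i'$ either. With $\eta=(z_{j+1},\dots,z_d,s)$, we obtain
\begin{align*}
Q(\xi,\xi')=Q_0(\eta,\eta')\prod_{i\le j}m_{\rho_i}(z_i,z_i').
\end{align*}
Take logarithms and center in both arguments under $\nu\otimes\nu$. By \eqref{eq:mehler} and \eqref{eq:Q}, there is a function $K$ with
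\begin{align}\label{eq:kernel}
h(\xi)^\top h(\xi')=\sum_{i\le j}v(\rho_i)z_iz_i'+K(\eta,\eta').
\end{align}
For $i\le j$ put $o_i=\E[z_ih]/\sqrt{v(\rho_i)}$. Multiplying \eqref{eq:kernel} by $z_i'$ and integrating over $\xi'$ gives $o_i^\top h=\sqrt{v(\rho_i)}\,z_i$. Multiplying this by $z_l$, $l\le j$, and integrating shows that the $o_i$ are orthonormal. After an orthogonal change of coordinates,
\begin{align*}
h=\big(\sqrt{v(\rho_1)}\,z_1,\dots,\sqrt{v(\rho_j)}\,z_j,\ h_0\big),\qquad h_0(\xi)^\top h_0(\xi')=K(\eta,\eta').
\end{align*}
The function $h_1=h_0-\E[h_0\mid\eta]$ then satisfies $h_1(\xi)^\top h_1(\xi')=0$. As in Proposition~\ref{prop:iso}, this gives $h_1=0$, so $h_0$ depends only on $\eta$.

Finally, in \eqref{eq:U}, couple each $z_i$, $i\le j$, with correlation $\rho_i$, and independently couple $\eta$ optimally for $h_0$. This shows $F(h)\le\sum_{i\le j}J(\rho_i)+F(h_0)$, and hence $F(h_0)\ge(k-j)J(t)$. The equality case of Proposition~\ref{prop:iso}, applied to the latents $\eta$ and width $k-j$, gives \eqref{eq:solution}.
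\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is an analogue of the Eckart--Young theorem. The $k$-th embedding coordinate is worth exactly the mutual information $J(\rho_k)$ carried by the $k$-th latent, however the encoder is built. The threshold in \eqref{eq:assumption} cannot be raised. If $s$ is a scalar Gaussian with correlation $\tau\in(0,1)$ and $\tau\ge\rho_k$, the theorem applied to $(z,s)$ shows that some minimizer depends on $s$.
\end{remark}

The non-contrastive loss selects the same subspace. Here the anisotropy can be removed in one step.

\begin{theorem}\label{thm:nc}
Assume $\tau<\rho_k$, and let $S_\Delta=\Cov(f(x)-f(x^+))$. Every encoder with finite entropy satisfies
\begin{align}\label{eq:logdet}
\tfrac12\log\det(\pi e\,S_\Delta)-\Ent(f(x))\ge\tfrac12\sum_{i=1}^k\log(1-\rho_i).
\end{align}
Equality holds if and only if $f(x)=MW^\top z+\mathrm{const}$, with $M$ invertible and $W$ as in Theorem~\ref{thm:main}. The minimizers of $\calL_N$ are the encoders of this form with $M=O\diag(2-2\rho_1,\dots,2-2\rho_k)^{-1/2}$ and $O$ orthogonal.
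\end{theorem}

\begin{proof}
Let $t=\rho_k$ and $\sigma_i=(\rho_i-t)_+/(1-t)$. We can write
\begin{align*}
z_i=\sqrt{\sigma_i}\,T_i+\sqrt{1-\sigma_i}\,\tilde z_i,\qquad z_i^+=\sqrt{\sigma_i}\,T_i+\sqrt{1-\sigma_i}\,\tilde z_i^+,
\end{align*}
where $T\sim\calN(0,I_d)$ and, independently, $(\tilde z,\tilde z^+)$ follows \eqref{eq:model} with correlations $\min(\rho_i,t)$. Apply (H2), conditionally on $T$, to each projection of $h$. This gives
\begin{align}\label{eq:C}
C:=\E\Cov(h\mid T)\preceq\frac{S_\Delta}{2(1-t)} .
\end{align}
By data processing and the Gaussian maximum entropy bound,
\begin{align}\label{eq:ent}
\Ent(h)=\MI(h;T)+\Ent(h\mid T)\le\MI(z;T)+\tfrac12\log\det(2\pi e\,C),
\end{align}
where $\MI$ is mutual information. Since $\MI(z;T)=-\frac12\sum_{i\le k}\log\frac{1-\rho_i}{1-t}$, we obtain \eqref{eq:logdet}.

Finite entropy implies $C\succ0$, so equality in \eqref{eq:logdet} forces equality in \eqref{eq:C}. By (H2), $h$ is then affine in $\tilde z$ for almost every $T$. Fixing one such $T$ shows that $h$ is affine in $z$, of rank $k$. Write its linear part as $MW^\top$, where $W^\top W=I_k$ and $W^\top RW$ is diagonal with decreasing entries. The left side of \eqref{eq:logdet} equals $\frac12\log\det(I_k-W^\top RW)$. By Cauchy interlacing, the $i$-th entry of $W^\top RW$ is at most $\rho_i$. So equality holds exactly when these entries are $\rho_1,\dots,\rho_k$. By the Rayleigh principle, applied to one column after another, the columns of $W$ are then eigenvectors of $R$.

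The last claim follows from $\Tr S_\Delta\ge\log\det(e\,S_\Delta)$, which is an equality exactly when $S_\Delta=I_k$.
\end{proof}

\section{Examples}

We show that two natural changes of the objective destroy the conclusion, and then extend Theorem~\ref{thm:nc} to clustered latents.

\subsection{Other Objectives}

The idealized LeJEPA objective minimizes $\calA(h)=\frac12\Tr S_\Delta$ subject to $h\sim\calN(0,I_k)$ \cite{klindt}. This constraint excludes the polynomial encoder $(z_1,(z_1^2-1)/\sqrt2)$, but it does not restore linearity.

\begin{proposition}\label{prop:lejepa}
Let $d=k=2$ and $\rho_2<\rho_1(2\rho_1-1)/(2-\rho_1)$, for instance $\rho=(0.9,0.5)$. Then some $h$ with $h(z)\sim\calN(0,I_2)$ is strictly better aligned than every linear encoder with this law.
\end{proposition}

\begin{proof}
The linear encoders in question are orthogonal, so they have $\langle h,Ph\rangle=\rho_1+\rho_2$. For $\psi\in C_c^\infty(\bbR^2)$ let $u=(z_2\psi-\partial_2\psi,\ \partial_1\psi-z_1\psi)$. Then $\operatorname{div}u=z^\top u$, so the flow $h_\epsilon=z+\epsilon u+O(\epsilon^2)$ of $u$ preserves $\calN(0,I_2)$. Its coordinates have unit norm, and $(P-\rho_l)z_l=0$. Hence
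\begin{align*}
\langle h_\epsilon,Ph_\epsilon\rangle-\rho_1-\rho_2=\epsilon^2\sum_{l=1}^2\langle u_l,(P-\rho_l)u_l\rangle+o(\epsilon^2).
\end{align*}
Let $\psi$ run through smooth cutoffs of $z_1$, so that $u\to(z_1z_2,\,1-z_1^2)$ in $L^2$. The sum tends to $\rho_1\rho_2-\rho_1+2(\rho_1^2-\rho_2)$, which is positive.
\end{proof}

Theorem~\ref{thm:nc} provides a repair. The constraint fixes the entropy, so minimizing $\log\det S_\Delta$ in place of $\Tr S_\Delta$ recovers the $k$ most stable latents up to an orthogonal map whenever $\rho_k>\tau$. In likelihood terms, this amounts to fitting the covariance of the augmentation noise as well.

The second example shows that Theorem~\ref{thm:main} needs both views to pass through the same encoder.

\begin{proposition}
Let $k=2$ and $R=rI_d$ with $r^2/(1-r^2)=24d^3$. If the similarity in \eqref{eq:LC} is replaced by $f_1(x)^\top f_2(x')$ for two encoders $f_1,f_2$, the loss can be made at most $1-\frac12(d-1)\log2$. For $d\ge50$, this is below the optimum $-\log(1+24d^3)$ of a shared encoder.
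\end{proposition}

\begin{proof}
Let $n(z)\in\{0,\dots,2^d-1\}$ be the integer whose binary digits are the signs of $z$. Let $B$ be the event $\min_i|z_i|\ge1/(2d)$, which has probability at least $1/2$. Take $f_1=\mathbf 1_B\,(2n,-1)$, $f_2=(n,n^2)$ and $b=0$. Up to a function of $z$ that cancels in the loss, the similarity is $-\mathbf 1_B(z)(n(z)-n(z'))^2$. On $B$, each sign of $z^+$ differs from that of $z$ with probability at most $e^{-3d}$. So the positive pairs contribute at most $4^dde^{-3d}\le1$. The normalizing expectation is $1$ outside $B$, and at most $2^{-d}\sum_{l\in\mathbb Z}e^{-l^2}\le2^{1-d}$ on $B$.
\end{proof}

\subsection{Gaussian Mixture Model}

The proof of Theorem~\ref{thm:nc} never uses that the shared component $T$ is Gaussian, except to evaluate $\MI(z;T)$. It therefore covers mixtures, which \cite{feg} examines numerically for linear encoders.

\begin{proposition}
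Let $z=T+\tilde z$ and $z^+=T+\tilde z^+$ in $\bbR^k$. Here $(\tilde z,\tilde z^+)$ follows \eqref{eq:model} with $R=tI_k$ and $t>\tau$, and $T$ is any independent square-integrable vector, such as a random cluster center. Then the minimizers of $\calL_N$ are exactly $f(x)=Oz/\sqrt{2-2t}+\mathrm{const}$ with $O$ orthogonal.
\end{proposition}

\begin{proof}
Inequalities \eqref{eq:C} and \eqref{eq:ent} hold as before, with $\MI(z;T)<\infty$. Both are equalities for invertible affine functions of $z$, and equality in \eqref{eq:C} forces $h$ to be affine in $z$. The condition $S_\Delta=I_k$ fixes the linear part up to $O$.
\end{proof}

\section{Related Work}

We now place these results among earlier work, and name the sources of the techniques.

\emph{Identifiability at full width.} Zimmermann et al.\ \cite{zimmermann} show that InfoNCE inverts the generative process. Rusak et al.\ \cite{rusak} allow anisotropic augmentations, and Matthes et al.\ \cite{matthes} allow non-uniform marginals. Von K\"ugelgen et al.\ \cite{kugelgen} separate exactly invariant content from style, up to a nonlinear bijection. Mikulasch and Zenke \cite{mikulasch} obtain affine recovery of stochastic content, assuming that the nuisance is private to each view and that the embedding retains all predictive information. The case $k\ge d$, $\tau=0$ of Theorem~\ref{thm:main} belongs to this line of work. What is new is the case in which the views share more than the embedding can hold.

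\emph{Narrow embeddings.} For linear encoders, low-rank solutions are derived in \cite{feg} and, for contrastive losses on Gaussian data, by Baptista, Stuart and Tran \cite{baptista}. For nonlinear encoders, the appearance of higher harmonics is known from slow feature analysis \cite{sprekeler}. Closest to our setting is \cite{klindt}, and Proposition~\ref{prop:lejepa} proves, under the exact Gaussian constraint, a failure that is observed there experimentally. Xu \cite{xu} also gives counterexamples for Gaussian-regularized objectives. Gulati et al.\ \cite{gulati} study how the form of the critic affects the width needed to capture all of the mutual information.

\emph{Techniques.} The duality between bilinear exponential models and couplings of least information goes back to Globerson and Tishby \cite{globerson}. Positive definiteness in entropic self-transport is exploited by Feydy et al.\ \cite{feydy}, and Gaussian extremality for this problem is due to \cite{zou}. In Lemma~\ref{lem:key}, the competitor $h_T$ is one step of stochastic localization \cite{eldan}. It plays the role that translations play in second-variation arguments for Gaussian isoperimetry \cite{milman}. The bound \eqref{eq:fisher} is a variational form of the van Trees inequality \cite{vantrees}.

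\section{Discussion and Open Questions}

For Gaussian latents, the two likelihood-based losses behave over all encoders as the linear MLE of \cite{feg} suggests: they rank the latents by stability, keep as many as fit, and keep them linearly. In particular, InfoNCE and its spectral surrogates can select different features. Our results concern global minimizers of population losses, with unnormalized embeddings and, for InfoNCE, a learned offset. Two questions remain.

\textbf{Finitely many negatives.} Lemma~\ref{lem:likelihood} uses the limit of infinitely many negative samples. Is \eqref{eq:solution} still optimal for a fixed batch size when $k<d$?

\textbf{The threshold for Gaussian regularization.} For $d=k=2$, the Hermite expansion shows that linear encoders minimize the LeJEPA objective if $\rho_2\ge\rho_1^2$. Proposition~\ref{prop:lejepa} shows that they do not if $\rho_2<\rho_1(2\rho_1-1)/(2-\rho_1)$. Is the second curve the exact boundary?

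\end{document}
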